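\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bL}{\mathrm{L}}
\newcommand{\bC}{\mathrm{C}}
\newcommand{\bG}{\mathrm{G}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ft}{\mathsf{T}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\begin{document}
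\title[Cubic convergence and the number of unknowns]{Rayleigh quotient iteration, cubic convergence, and the number of unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-sided Rayleigh quotient iteration (RQI) recovers cubic convergence for nonsymmetric matrices by doubling the unknowns. We study how many unknowns are necessary, for matrices and for tensors. We consider smooth iterations that solve one linear system per step, with entries affine in the input, and that have Q-order $p$ at a nondegenerate real eigenvector for an open set of inputs. For general $n\times n$ matrices and $p=3$, the least size of the system is exactly $2(n-1)$. For tensors of fixed order $m$, symmetric or not, and $2\le p\le m$, it is $\Theta(n^{\lceil p/2\rceil})$. Now let $m\ge 3$. A cubically convergent generalized RQI in the sense of Nguyen, affine in the tensor and with constraint, projection and retraction independent of it, has dimension $\Omega(n^{\lceil m/2\rceil})$. We construct one of dimension $O(n^{\lfloor m/2\rfloor+1})$. These bounds match for odd $m$ and differ by a factor $n$ for even $m$. If the map from tensors to solutions is required to be a submersion, as it is for the classical iterations, the least dimension is $\Theta(n^{m-1})$.
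\end{abstract}
\maketitle

\section{Introduction}
Many eigenvector problems have the form
\begin{equation}\label{eq:LC}
\bL(X,\lambda)=A(X)-H(X)\lambda=0,\qquad \bC(X)=0,
\end{equation}
where $\lambda$ is a vector of multipliers and the constraint defines a manifold $\cM$. Nguyen \cite{Nguyen} attaches a {\it generalized Rayleigh quotient iteration} to a left inverse $H^-$ of $H$ and a retraction $\fr$ on $\cM$. Put $\cR=H^-A$, $\Pi=I-HH^-$ and $F=\Pi A$. The step is $X\mapsto\fr(X,\eta)$, where the tangent vector $\eta$ solves
\begin{equation}\label{eq:RQI}
\Pi(X)F'(X)\eta=\Pi(X)\bL_X(X,\cR(X))\eta=-F(X).
\end{equation}
This is a linear system of size $\dim\cM$. Convergence to a nondegenerate solution is at least quadratic, and it is cubic when a {\it Chebyshev term}, essentially the second covariant derivative of $F$, vanishes there. Four iterations treated in \cite{Nguyen} motivate this paper.

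{\it a) The classical RQI} has dimension $n-1$ and is cubic for symmetric $n\times n$ matrices.

{\it b) The two-sided RQI} of Ostrowski \cite{Ostrowski} adds the left eigenvector to the unknowns. It has dimension $2(n-1)$ and is cubic at every simple eigenvalue. The idea extends to invariant subspaces \cite{AbsilVanDooren} and nonlinear eigenvalue problems \cite{Schreiber}.

{\it c) The tensor RQI} solves $T(x)=\lambda x$, $x^{\ft}x=1$, where the {\it tensor} $T$ of order $m$ is a homogeneous polynomial map $\R^n\to\R^n$ of degree $m-1$ (see also \cite{JWN}). It has dimension $n-1$ and is in general only quadratic.

{\it d) The Rayleigh--Chebyshev iteration} is cubic for tensors as well. It solves a second system, whose right-hand side is quadratic in the solution of the first. For Chebyshev's method on eigenvalue problems, see also \cite{CP}.

Is there a tensor version of b), that is, a formulation with more unknowns whose Chebyshev term vanishes by itself? How many unknowns does it need? Could b) itself do with fewer? We show that a tensor version exists, that it cannot have size $O(n)$, and that b) is optimal.

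\subsection{Iterations with one linear solve}
Throughout, $n\ge2$, and $V$ is either the space of all tensors of order $m$ or the subspace of {\it symmetric} tensors, the gradients of forms of degree $m$. We fix $T_0\in V$ and a unit eigenvector $x_0$, with eigenvalue $\lambda_0$, which is {\it nondegenerate}: the compression of $T_0'(x_0)-\lambda_0I$ to $x_0^\perp$ is invertible. It continues to a smooth eigenvector $x(T)$ for $T$ near $T_0$.

\begin{definition}\label{def:onesolve}
A {\it one-solve iteration of size $N$} consists of a manifold $\cY$ of states, a smooth map $\pi$ from $\cY$ to the unit sphere, and a step
\[
S_T(Y)=\Phi\big(Y,\;K_T(Y)^{-1}b_T(Y)\big).
\]
Here $K_T(Y)\in\R^{N\times N}$ and $b_T(Y)\in\R^N$ are smooth in $Y$ and affine in $T$, while $\Phi$ is a smooth map from an open subset of $\cY\times\R^N$ to $\cY$. Neither $\Phi$ nor $\pi$ depends on $T$.

For an integer $p\ge2$, the iteration has {\it order $p$ near $(T_0,x_0)$} if there is a continuous map $T\mapsto Y(T)$ on a neighborhood of $T_0$ in $V$ such that, for each $T$ there, $\pi(Y(T))=x(T)$, the matrix $K_T(Y(T))$ is invertible, the step is defined at $Y(T)$, and
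\[
S_T(Y)-Y(T)=O(|Y-Y(T)|^p)\quad\text{as }Y\to Y(T).
\]
\end{definition}

The dimension of $\cY$ and the cost of evaluating $\Phi$ are unrestricted. Several independent systems count as one system of the total size. Some restriction on the dependence on $T$ is needed, since otherwise one could take $b_T=x(T)$.

\begin{claim}\label{cl:matrix}
If $V$ is the space of all $n\times n$ matrices, the least size of a one-solve iteration of order $3$ near $(T_0,x_0)$ is exactly $2(n-1)$.
\end{claim}

\begin{claim}\label{cl:onesolve}
For $2\le p\le m$, the least size of a one-solve iteration of order $p$ near $(T_0,x_0)$ is $\Theta(n^{\lceil p/2\rceil})$, with constants depending only on $p$. For $p=3\le m$ it is at least $(n^2-1)/12$.
\end{claim}

So for $m\ge3$, the two dependent solves of d) cannot be replaced by $o(n)$ independent affine systems of size $O(n)$, whatever auxiliary variables are carried along.

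\subsection{Generalized RQIs with vanishing Chebyshev term}
By a {\it generalized RQI of dimension $N$} we mean the iteration \eqref{eq:RQI} with $\dim\cM=N$, together with a smooth map $\pi$ from $\cM$ to the sphere. We assume that $A=A_T$ is affine in $T$ and that $H,H^-,\bC,\fr,\pi$ are independent of $T$. The data need only be defined on an open set. In local bases this is a one-solve iteration of size $N$. We call it {\it cubic} if it has order $3$ near $(T_0,x_0)$ and $Y(T)$ is a zero of $F_T$. We call it {\it full} if $T\mapsto Y(T)$ is a submersion at $T_0$, so that every nearby feasible point is the solution for some tensor. The iterations a), b), c) are full generalized RQIs. The Schur form in \cite{Nguyen} computes the same step as \eqref{eq:RQI} and needs no separate treatment.

\begin{claim}\label{cl:rqi}
Let $m\ge3$. The least dimension of a cubic generalized RQI is $\Omega(n^{\lceil m/2\rceil})$ and $O(n^{\lfloor m/2\rfloor+1})$, hence $\Theta(n^{(m+1)/2})$ for odd $m$. Among full ones, it is $\Theta(n^{m-1})$. The constants depend only on $m$.
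\end{claim}

By Claim \ref{cl:onesolve}, size $O(n^2)$ suffices for cubic convergence whatever $m$ is, so the growth with $m$ is the price of the form \eqref{eq:RQI}. The reason is geometric. If the Chebyshev term vanishes at the solutions for a whole affine family, then the second covariant derivative of each member is a linear function of its value. As for Killing fields \cite{Kostant}, all higher derivatives along the set of solutions are then determined by the value and the first derivative at one point. A single linear system must therefore encode the terms of all degrees in $T$, although the order is only three.

\subsection{Related work}
Traub \cite{Traub} showed that a one-point iteration of order $p$ must use $p-1$ derivatives. Counting matrix entries in this spirit suggests $N^2\gtrsim n^p$. Claim \ref{cl:onesolve} holds with arbitrary auxiliary states and exceeds that count by $\sqrt n$ for odd $p$, in particular for cubic convergence.

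The closest size bounds we know concern uniform determinantal representations \cite{BDDHP}, whose entries are likewise affine in the coefficients of a polynomial. They concern exact representation and do not involve an order of convergence. From there and from \cite{Quarez} we borrow the splitting of monomials into two halves. Our counting lemma is in the spirit of Nisan's rank argument \cite{Nisan}, and encoding a chain of linear maps in one matrix is standard since \cite{Valiant}. Lemma \ref{lem:det} is a variant of results of Eisenbud \cite{Eisenbud}. Algorithm \ref{alg:two} takes intermediate values as unknowns, as the lifted Newton method does \cite{AD}, and its connection plays the role of the correction in Halley's method. To our knowledge the three claims are new.

\subsection{Notations and outline}
Smooth means $C^\infty$. We put $d=n-1$. The space of forms of degree $j$ in $d$ variables is $\cP_j$, of dimension $D_j=\binom{d+j-1}{j}$, so $d^j/j!\le D_j\le d^j$. Primes denote derivatives in the base variable, which we often omit. A dot denotes the linear part of an affine function of the tensor, as in $K_{T+v}=K_T+\dot K_v$.

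Section \ref{sec:prelim} collects the common tools. Claims \ref{cl:matrix} and \ref{cl:onesolve} are proved in Section \ref{sec:onesolve}. The lower bounds of Claim \ref{cl:rqi} are in Section \ref{sec:lower} and the constructions are in Section \ref{sec:constr}. Two lemmas are proved in the appendix.

\section{Perturbations of the tensor}\label{sec:prelim}
\subsection{Local equation and test tensors}
Orthogonal changes of variables preserve $V$, so we may assume $x_0$ is the first coordinate vector. We use the chart in which $x$ is proportional to $\hat x=(1,\xi)$, $\xi\in\R^d$, and regard $\pi$ as a map to $\R^d$. The eigenvector equation becomes
\[
f_T(\xi):=P(\xi)T(\hat x)=0,\qquad P(\xi)=\begin{bmatrix}-\xi&I_d\end{bmatrix}.
\]
It is linear in $T$, and nondegeneracy means that $f_{T_0}'(0)$ is invertible. The solution $\xi(T)$ satisfies
\begin{equation}\label{eq:dxi}
\frac{d}{ds}\Big|_{s=0}\xi(T+sv)=-f_T'(\xi)^{-1}f_v(\xi),\qquad\xi=\xi(T).
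\end{equation}
For $g\in\cP_j$ with $1\le j\le m$, let $v_g\in V$ be the gradient of $x_1^{m-j}g(x_2,\dots,x_n)$. Then $f_{v_g}=\nabla g-(m-j)g\,\xi$, and Euler's identity gives
\begin{equation}\label{eq:test}
\xi^{\ft}f_{v_g}(\xi)=j\,g(\xi)+O(|\xi|^{j+2}).
\end{equation}
By \eqref{eq:dxi}, the map $l\mapsto\xi(T_0+v_l)$ from $\cP_1$ to $\R^d$ is a local diffeomorphism at $0$. Inverting it gives a smooth family $T_\xi=T_0+v_{l(\xi)}$ with $\xi(T_\xi)=\xi$.

\subsection{Tensors sharing a fixed point}
Consider a one-solve iteration of size $N$ and order $p$ near $(T_0,x_0)$. Freeze the state at $Y_0=Y(T_0)$ and write
\[
K_T=K_T(Y_0),\quad b_T=b_T(Y_0),\quad z(T)=K_T^{-1}b_T,\quad z_0=z(T_0),\quad\varphi=\pi\circ\Phi(Y_0,\cdot).
\]
The subspace $V_0=\{v\in V:\dot K_vz_0=\dot b_v\}$ has codimension at most $N$.

\begin{lemma}\label{lem:leaf}
For $T\in T_0+V_0$ near $T_0$, we have $z(T)=z_0$, $\xi(T)=0$, and
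\[
\xi(T+w)=\varphi(z(T+w))+O(|w|^p)\quad\text{as }w\to0\text{ in }V.
\]
\end{lemma}
\begin{proof}
The derivatives of $S_T$ of orders $1,\dots,p-1$ vanish at $Y(T)$. By Taylor's formula, the estimate in Definition \ref{def:onesolve} is locally uniform in $T$. By the implicit function theorem, $Y(T)$ is smooth and is the only fixed point of $S_T$ near $Y_0$.

If $T\in T_0+V_0$, then $K_Tz_0=b_T$. Hence $S_T(Y_0)=S_{T_0}(Y_0)=Y_0$ and $Y(T)=Y_0$. It follows that $|Y_0-Y(T+w)|=O(|w|)$, so $S_{T+w}(Y_0)-Y(T+w)=O(|w|^p)$. Now apply $\pi$.
\end{proof}

\subsection{A counting lemma}
\begin{lemma}\label{lem:count}
Let $U\subset\cP_p$ have codimension at most $N$, and let $g\mapsto M_g\in\R^{N\times N}$ be linear on $U$. Suppose that
\[
g=\sum_{i=1}^kq_i^{\ft}M_g\,c_i\quad\text{for all }g\in U,
\]
where $q_i,c_i$ are $\R^N$-valued forms independent of $g$, with $\deg q_i+\deg c_i=p$. Then
\[
N\ge\frac{D_p}{1+kD_{\lfloor p/2\rfloor}}\ge\frac{d^{\lceil p/2\rceil}}{(k+1)\,p!}.
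\]
\end{lemma}
\begin{proof}
For each $i$, one of $q_i,c_i$ has degree at most $\lfloor p/2\rfloor$. Accordingly, impose the polynomial identity $q_i^{\ft}M_g=0$ or $M_gc_i=0$. This is at most $ND_{\lfloor p/2\rfloor}$ linear conditions on $g$ for each $i$. Together they force $g=0$, so $D_p-N\le\dim U\le kND_{\lfloor p/2\rfloor}$.
\end{proof}

\section{One-solve iterations}\label{sec:onesolve}
\subsection{Matrices}
\begin{theorem}\label{thm:matrix}
Let $V$ be the space of all $n\times n$ matrices. A one-solve iteration of order $3$ near $(T_0,x_0)$ has size $N\ge2(n-1)$. The two-sided RQI attains this size.
\end{theorem}

The second derivative of an eigenvector has a triple pole where two eigenvalues meet in a Jordan block. We show that $\det K_T$ must vanish twice there. The next lemma, proved in Appendix \ref{app:det}, supplies enough such points.

\begin{lemma}\label{lem:det}
Let $\cA$ be an affine subspace of codimension at most $d-1$ in the space of pairs $(B,c)\in\C^{d\times d}\times\C^d$. Suppose neither $\det B$ nor $\tr\adj B$ vanishes identically on $\cA$. Then, as a polynomial on $\cA$, $\det B$ is squarefree of degree $d$. None of its irreducible factors divides $\tr\adj B$, and none divides all entries of $c^{\ft}\adj B$.
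\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Write
\[
T=\begin{bmatrix}\alpha&c^{\ft}\\a&B+\alpha I_d\end{bmatrix},\qquad\text{so that}\qquad f_T(\xi)=a+B\xi-\xi\,c^{\ft}\xi.
\]
At $T_0$ we have $a=0$ and $B=B_0$ invertible. The order is also $3$ near all nearby pairs. Replacing $B_0$ by $B_0+tI_d$ for a small $t$, we may therefore assume $\tr\adj B_0\ne0$.

Suppose $N\le2d-1$. By Lemma \ref{lem:leaf}, $a=0$ on $T_0+V_0$. The image of $T_0+V_0$ in the space of pairs $(B,c)$ thus has codimension at most $N-d\le d-1$. Lemma \ref{lem:det} applies to its complexification. Pulling back by a surjective affine map preserves degrees, irreducibility and divisibility, so the conclusions hold on the complexification of $T_0+V_0$.

Let $T\in T_0+V_0$ be near $T_0$, and let $w$ be the matrix whose only nonzero block is a lower left block $a$. Then
\begin{gather*}
\xi(T+w)=-B^{-1}a+(c^{\ft}B^{-1}a)B^{-2}a+O(|a|^3),\\
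z(T+w)-z_0=(K_T+\dot K_w)^{-1}r_w,\qquad r_w=\dot b_w-\dot K_wz_0.
\end{gather*}
Comparing the quadratic terms in Lemma \ref{lem:leaf} gives
\[
(c^{\ft}B^{-1}a)B^{-2}a=-\varphi'(z_0)K_T^{-1}\dot K_wK_T^{-1}r_w+\tfrac12\varphi''(z_0;K_T^{-1}r_w,K_T^{-1}r_w).
\]
On the right, only $K_T^{-1}$ depends on $T$. Both sides are rational in $T$ and polynomial in $a$, so the identity extends to the complexification. Consequently, for every $a\in\C^d$,
\begin{equation}\label{eq:div}
(\det B)^3\quad\text{divides each entry of}\quad(\det K_T)^2\,\big(c^{\ft}(\adj B)a\big)\,(\adj B)^2a.
\end{equation}

Let $h$ be an irreducible factor of $\det B$. At some point of $\{h=0\}$ we have $\tr\adj B\ne0$ and $c^{\ft}\adj B\ne0$. There $\adj B$ has rank one, so $(\adj B)^2=(\tr\adj B)\adj B$. Choose $a$ with $c^{\ft}(\adj B)a\ne0$ at this point. Then $h$ does not divide all entries of $(c^{\ft}(\adj B)a)(\adj B)^2a$. By \eqref{eq:div}, $h^3$ divides $(\det K_T)^2$, hence $h^2$ divides $\det K_T$.

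Since $\det B$ is squarefree, $(\det B)^2$ divides $\det K_T$. The first polynomial has degree $2d$, while the second is nonzero of degree at most $N<2d$. This is a contradiction.

The two-sided RQI is a generalized RQI on a product of two spheres, of dimension $2d$. It is cubic at every simple real eigenvalue \cite{Ostrowski}, \cite[Section 6.4]{Nguyen}.
\end{proof}

\subsection{Tensors}
\begin{theorem}\label{thm:onesolve}
Let $2\le p\le m$.

1) A one-solve iteration of order $p$ near $(T_0,x_0)$ has size
\[
N\ge\frac{(n-1)^{\lceil p/2\rceil}}{p\cdot p!}.
\]
If $p=3$, then also $N\ge(n^2-1)/12$.

2) There is such an iteration of size at most $C_p\,(n-1)^{\lceil p/2\rceil}$, where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}[Proof of 1)]
Let $U=\{g\in\cP_p:v_g\in V_0\}$, and take $v=v_g$ with $g\in U$. Consider the smooth function
\[
(s,l)\mapsto\xi(T_0+sv+v_l)-\varphi(z(T_0+sv+v_l)),\qquad l\in\cP_1.
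\]
By Lemma \ref{lem:leaf}, its derivatives in $l$ of order less than $p$ vanish at $l=0$ for every small $s$. The same therefore holds for its derivative in $s$. Since $\dot b_v=\dot K_vz_0$, the derivative of $z$ at $T$ in direction $v$ is $-K_T^{-1}\dot K_v(z(T)-z_0)$. With \eqref{eq:dxi} and $T=T_\xi$, we obtain
\[
f_v(\xi)=f_{T}'(\xi)\,\varphi'(z(T))\,K_{T}^{-1}\;\dot K_v\;(z(T)-z_0)+O(|\xi|^p).
\]
Multiply by $\xi^{\ft}/p$ and use \eqref{eq:test}. This gives
\[
g(\xi)=q(\xi)^{\ft}\dot K_{v}\,c(\xi)+O(|\xi|^{p+1}),
\]
where $q$ and $c$ are smooth, independent of $g$, and zero at $\xi=0$. In terms of their homogeneous Taylor components, $g=\sum_{i=1}^{p-1}q_i^{\ft}\dot K_vc_{p-i}$. Apply Lemma \ref{lem:count} with $k=p-1$. For $p=3$ it gives
\[
N\ge\frac{d(d+1)(d+2)}{6(2d+1)}\ge\frac{d(d+2)}{12}.\qedhere
\]
\end{proof}

For 2) the state is $\xi$ alone, and we evaluate a truncated inverse series. Put $f_k=f_T^{(k)}(\xi)/k!$, which is linear in $T$. By a {\it tree} we mean an ordered rooted tree in which each vertex is a leaf or has at least two children. Define
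\[
\val(\text{leaf})=-f_1^{-1}f_0,\qquad\val(t)=-f_1^{-1}f_k(\val t_1,\dots,\val t_k),
\]
where $t_1,\dots,t_k$ are the subtrees at the root of $t$.

A {\it chain of width $\omega$} is a composition of linear maps between spaces $(\R^d)^{\otimes j}$ with $0\le j\le\omega$. Each map must be a matrix with entries linear in $T$ and smooth in $\xi$, or the inverse of such a matrix that is invertible whenever $f_1$ is. The following lemma is proved in Appendix \ref{app:chain}.

\begin{lemma}\label{lem:chain}
If $t$ has $\ell$ leaves, the map $\R\to\R^d$ sending $1$ to $\val(t)$ is a chain of width $\lfloor\ell/2\rfloor+1$, whose length depends only on $t$.
\end{lemma}

\begin{proof}[Proof of 2)]
The error $\delta=\xi(T)-\xi$ satisfies
\[
\delta=-f_1^{-1}f_0-\sum_{k\ge2}f_1^{-1}f_k(\delta,\dots,\delta).
\]
A tree with $\ell$ leaves has value $O(|\delta|^\ell)$. Substituting this equation into itself repeatedly gives $\delta=\sum\val(t)+O(|\delta|^p)$, the sum being over the trees with fewer than $p$ leaves. So the step $\xi\mapsto\xi+\sum\val(t)$ has order $p$.

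The number of these trees depends only on $p$, and each has a chain of width $\lceil p/2\rceil$. The successive vectors of a chain solve $z_0=1$ together with equations $z_i-Z_iz_{i-1}=0$ or $Z_iz_i-z_{i-1}=0$, where $Z_i$ is linear in $T$. This block bidiagonal system is affine in $T$ and invertible near the solution. Take the direct sum of these systems, and let $\Phi$ add their last blocks to $\xi$.
\end{proof}

\section{Second covariant derivative and lower bounds for generalized RQIs}\label{sec:lower}
\subsection{The Chebyshev term in coordinates}
Choose coordinates $y\in\R^N$ on $\cM$ and a frame of the range of $\Pi$, both independent of $T$. Then $F_T$ becomes an $\R^N$-valued function, affine in $T$, and the iteration \eqref{eq:RQI} reads
\begin{equation}\label{eq:local}
\begin{gathered}
J_T(y)\eta:=F_T'(y)\eta+\Gamma(y;\eta)F_T(y)=-F_T(y),\\
y_+=y+\eta+\tfrac12\rho(y;\eta,\eta)+O(|\eta|^3).
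\end{gathered}
\end{equation}
The matrix $\Gamma(y;\eta)$ is linear in $\eta$ and comes from differentiating the frame and applying $\Pi$. The symmetric bilinear map $\rho$ is the Hessian of the retraction. Neither depends on $T$.

\begin{lemma}\label{lem:cheb}
Let $y_*$ be a zero of $F=F_T$ with $F'(y_*)$ invertible. The step \eqref{eq:local} satisfies $y_+-y_*=O(|y-y_*|^3)$ if and only if, at $y_*$,
\begin{equation}\label{eq:G}
\bG_F(e):=F''(e,e)+2\Gamma(e)F'e+F'\rho(e,e)=0\quad\text{for all }e\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
Put $y=y_*+e$ and $\eta=-e+\eta_2+O(|e|^3)$, with $\eta_2$ quadratic in $e$. The quadratic terms of the linear system in \eqref{eq:local} give
\[
F'\eta_2-F''(e,e)-\Gamma(e)F'e=-\tfrac12F''(e,e).
\]
Hence $y_+-y_*=\frac12(F')^{-1}\bG_F(e)+O(|e|^3)$.
\end{proof}
Sufficiency is the criterion of \cite[Theorem 4.1]{Nguyen}. The lower bounds use necessity.

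\subsection{A closed system for the first derivative}
Consider a cubic generalized RQI. Differentiating $F_T(Y(T))=0$ shows that the derivative of $Y$ in direction $v$ is $-J_T^{-1}\dot F_v$. Together with $\pi(Y(T))=\xi(T)$ and \eqref{eq:dxi}, this gives
\begin{equation}\label{eq:Q}
f_v(\xi(T))=Q(T)\,\dot F_v(Y(T))\quad\text{for all }v\in V,
\end{equation}
where $Q=f_T'\,\pi'\,J_T^{-1}$ is smooth in $T$.

After moving $T_0$ to a nearby point of maximal rank, and rotating its eigenvector back to the first coordinate vector, we may assume that the rank of $v\mapsto\dot F_v(Y(T))$ is constant near $T_0$. For a full iteration this rank is $N$, and no move is needed.

\begin{proposition}\label{prop:closed}
At the points $y=Y(T)$ with $T$ near $T_0$, we have for all $v\in V$ and $e,\nu\in\R^N$
\begin{equation}\label{eq:closed}
\begin{aligned}
\partial_e\dot F_v&=\dot J_ve-\Gamma(e)\dot F_v,\\
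(\partial_e\dot J_v)\nu&=-\Gamma(e)\dot J_v\nu-\dot J_v\rho(e,\nu)+\Omega(e,\nu)\dot F_v.
\end{aligned}
\end{equation}
The matrices $\Omega(e,\nu)$ are bilinear in $(e,\nu)$, independent of $v$, and smooth in $T$. For a full iteration, they are smooth functions of $y$ and \eqref{eq:closed} holds on a neighborhood of $y_0=Y(T_0)$.
\end{proposition}
\begin{proof}
The first line is the definition of $\dot J_v$. For the second, suppose $\dot F_v(y)=0$. Then $y$ is a nondegenerate zero of $F_{T+sv}$ for small $s$, so $Y(T+sv)=y$ by local uniqueness. Condition \eqref{eq:G} holds at $y$ for each $F_{T+sv}$ and is linear in $F$, so it holds for $\dot F_v$. Polarizing it gives
\[
\dot F_v''(e,\nu)+\Gamma(\nu)\dot F_v'e+\Gamma(e)\dot F_v'\nu+\dot F_v'\rho(e,\nu)=0.
\]
Because $\dot F_v(y)=0$, the left side equals
\[
(\partial_e\dot J_v)\nu+\Gamma(e)\dot J_v\nu+\dot J_v\rho(e,\nu).
\]
The last expression is linear in $v\in V$ and vanishes on the kernel of $v\mapsto\dot F_v(y)$. Define $\Omega(e,\nu)$ as its composition with the Moore--Penrose inverse of that map. This inverse is smooth because the rank is constant. In the full case, the points $Y(T)$ fill a neighborhood of $y_0$.
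\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge3$, and consider a cubic generalized RQI of dimension $N$.

1) We have $N\ge(n-1)^{\lceil m/2\rceil}/(4^m\,m!)$.

2) If the iteration is full, then $N\ge D_m/n\ge(n-1)^{m-1}/(2\,m!)$.
\end{theorem}
\begin{proof}
Let $U=\{g\in\cP_m:\dot F_{v_g}(y_0)=0\}$, of codimension at most $N$. Take $v=v_g$ with $g\in U$.

For 1), put $y(\xi)=Y(T_\xi)$ and
\[
\sigma(\xi)=\dot F_v(y(\xi)),\qquad M(\xi)=\dot J_v(y(\xi)),\qquad e(\xi)=y'(\xi)\xi.
\]
A subscript $k$ will denote the homogeneous Taylor component of degree $k$ in $\xi$. The operator $\sum\xi_i\partial/\partial\xi_i$ multiplies this component by $k$, and acts on functions of $y(\xi)$ as $\partial_e$. Since $e(0)=0$, equations \eqref{eq:closed} give
\begin{align*}
k\sigma_k&=\sum_{j<k}\Big(M_je_{k-j}-[\Gamma(e)]_{k-j}\sigma_j\Big),\\
kM_k\nu&=\sum_{j<k}\Big(-[\Gamma(e)]_{k-j}M_j\nu-M_j[\rho(e,\nu)]_{k-j}+[\Omega(e,\nu)]_{k-j}\sigma_j\Big).
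\end{align*}
Here the components are taken with $\nu$ constant. The second identity is linear in $\nu$, so afterwards we may substitute a vector-valued form for $\nu$.

By a {\it term} we mean a product $R(\xi)M_0c(\xi)$, where $R$ is a matrix-valued form and $c$ is a vector-valued form, both independent of $g$. We claim that $\sigma_k$ is a sum of at most $4^k$ terms of degree $k$. We also claim that, for each form $\nu$ independent of $g$, the form $M_k\nu$ is a sum of at most $4^k$ terms of degree $k+\deg\nu$. Both statements hold for $k=0$, because $\sigma_0=0$. The two recursions give the induction step, since $3\sum_{j<k}4^j<4^k$.

By \eqref{eq:test} and \eqref{eq:Q},
\[
m\,g=\sum_{k=1}^{m-1}\big[\xi^{\ft}Q(T_\xi)\big]_{m-k}\,\sigma_k.
\]
This represents $g$ as in Lemma \ref{lem:count}, with matrix $M_0=\dot J_{v_g}(y_0)$ and fewer than $4^m$ summands. Statement 1) follows.

For 2), let $\gamma_\eta$ solve $\gamma''=\rho(\gamma;\gamma',\gamma')$ with $\gamma(0)=y_0$ and $\gamma'(0)=\eta$, for small $\eta$. By \eqref{eq:closed}, the functions $\sigma=\dot F_v(\gamma)$ and $\tau=\dot J_v(\gamma)\gamma'$ satisfy the linear system
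\[
\sigma'=\tau-\Gamma(\gamma')\sigma,\qquad\tau'=-\Gamma(\gamma')\tau+\Omega(\gamma',\gamma')\sigma.
\]
So $\dot F_v$ vanishes along $\gamma_\eta$ whenever $\dot J_v(y_0)\eta=0$.

The map $\pi'(y_0)$ is onto, since $\pi(Y(T_\xi))=\xi$. Choose a subspace $E_0\subset\R^N$ of dimension $d$ on which it is invertible. Then $\eta\mapsto\pi(\gamma_\eta(1))$ is a local diffeomorphism from $E_0$ to $\R^d$ at $0$. If $\dot J_v(y_0)$ vanishes on $E_0$, then \eqref{eq:Q} shows that $f_v=\nabla g$ vanishes near $0$, so $g=0$. Thus $Nd$ linear conditions on $U$ force $g=0$, and $D_m\le N+Nd=nN$.
\end{proof}

\section{Cubically convergent RQIs for tensors}\label{sec:constr}
\subsection{Rayleigh quotients producing a given connection}
\begin{lemma}\label{lem:realize}
On an open subset of $\R^N$, let $F_T(y)\in\R^N$ be smooth in $y$ and affine in $T$. Let $\Gamma(y;\eta)\in\R^{N\times N}$ be smooth, linear in $\eta$, and independent of $T$. Then the iteration \eqref{eq:local} with $y_+=y+\eta$ is a generalized RQI of dimension $N$.
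\end{lemma}
\begin{proof}
Write $\Gamma(y;\eta)=\Theta'(y;\eta)\Lambda(y)$ with $\Theta(y)\in\R^{N\times s}$ and $\Lambda(y)\in\R^{s\times N}$. This is always possible: if $\Gamma(y;\eta)=\sum\eta_j\Gamma_j(y)$, take $\Theta=[y_1I\ \cdots\ y_NI]$ and stack the $\Gamma_j$ to form $\Lambda$. For $X=(y,c)\in\R^N\times\R^s$, set
\begin{gather*}
\bC(X)=c,\qquad A_T(X)=(F_T(y),0),\qquad\fr(X,\eta)=X+\eta,\\
H\lambda=(\Theta\lambda,\lambda),\qquad H^-(e,e')=e'-\Lambda(e-\Theta e').
\end{gather*}
Then $H^-H=I$, and the Rayleigh quotient is $\cR=-\Lambda F_T$. Equation \eqref{eq:RQI} says that $\bL_X\eta+\bL$ lies in the range of $H$, which is the kernel of $[I\ \ {-\Theta}]$. Applying this matrix gives $F_T'\eta+\Theta'(\eta)\Lambda F_T+F_T=0$.
\end{proof}

In both constructions below, $F_T''$ does not depend on $T$. Moreover, each product occurring in $F_T''(\eta,\eta)$ has a factor that can be recovered from $F_T'\eta$ using the state alone. This lets us satisfy \eqref{eq:G} with $\rho=0$ and a connection independent of $T$.

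\subsection{A two-sided iteration for tensors}
Put $u=(x,\lambda)\in\R^{n+1}$ and
\[
\cL_T(u)=\big(T(x)-\lambda x,\ \tfrac12(x^{\ft}x-1)\big).
\]
Its Jacobian at an eigenpair is invertible exactly when the eigenvector is nondegenerate. Its degree is at most $2h$, where $h=\lfloor m/2\rfloor$. Let $\psi(u)\in\R^k$ list the $k=\binom{n+1+h}{h}$ monomials of degree at most $h$. Split each monomial of degree at most $2h$, once and for all, into a product of two of these, and symmetrize. This gives a symmetric bilinear map $\beta_T:\R^k\times\R^k\to\R^{n+1}$, affine in $T$, with
\[
\cL_T(u)=\beta_T(\psi(u),\psi(u)).
\]
The state is $y=(u,z,W)\in\R^{n+1}\times\R^k\times\R^{(n+1)\times k}$, restricted to the open set where $x\ne0$ and $W\psi'(u)$ is invertible. Set $\pi(y)=x/|x|$ and
\[
F_T(y)=\big(Wz,\ \ z-\psi(u),\ \ W-\beta_T(z,\cdot)\big).
\]
The matrix $W$ takes the place of the left eigenvector. Define $\Lambda(y)(e_1,e_2,e_3)=(\tilde\delta,\tilde\zeta)$ and $\Theta(y)$ by
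\begin{equation}\label{eq:Lambda}
\begin{gathered}
\tilde\delta=(2W\psi'(u))^{-1}(e_1-e_3z-2We_2),\qquad\tilde\zeta=e_2+\psi'(u)\tilde\delta,\\
\Theta(y)(\tilde\delta,\tilde\zeta)=\big(-W\tilde\zeta,\ \tfrac12\psi'(u)\tilde\delta,\ 0\big).
\end{gathered}
\end{equation}
With $\Gamma(\eta)=\Theta'(\eta)\Lambda$, Lemma \ref{lem:realize} gives Algorithm \ref{alg:two}.

\begin{algorithm}
\begin{algorithmic}
\State Input: a state $y=(u,z,W)$.
\For{$i=0,1,\dots$}
\State Compute $(\tilde\delta,\tilde\zeta)=\Lambda(y)F_T(y)$ by \eqref{eq:Lambda}.
\State Solve for $(\delta,\zeta,E)$ the linear system
\State $\qquad E(z-\tilde\zeta)+W\zeta=-Wz$,
\State $\qquad\zeta-\psi'(u)\delta+\frac12\psi''(u;\delta,\tilde\delta)=\psi(u)-z$,
\State $\qquad E-\beta_T(\zeta,\cdot)=\beta_T(z,\cdot)-W$.
\State Update $(u,z,W)\gets(u+\delta,\ z+\zeta,\ W+E)$.
\EndFor
\end{algorithmic}
\caption{Two-sided Rayleigh quotient iteration for tensor eigenpairs}\label{alg:two}
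\end{algorithm}

\begin{theorem}\label{thm:two}
Let $m\ge3$. Algorithm \ref{alg:two} is a generalized RQI of dimension
\[
(n+2)(k+1)-1=O(n^{\lfloor m/2\rfloor+1}).
\]
It is cubic near every nondegenerate pair $(T_0,x_0)$.
\end{theorem}
\begin{proof}
The zeros of $F_T$ are the states with $z=\psi(u)$, $W=\beta_T(z,\cdot)$ and $\cL_T(u)=0$. For such a triple, $2W\psi'(u)=\cL_T'(u)$. So a nondegenerate eigenpair gives an admissible zero $Y(T)$, smooth in $T$.

At this zero, for $\eta=(\delta,\zeta,E)$,
\[
F_T'\eta=(e_1,e_2,e_3)=\big(Ez+W\zeta,\ \ \zeta-\psi'\delta,\ \ E-\beta_T(\zeta,\cdot)\big).
\]
By symmetry, $\beta_T(\zeta,z)=W\zeta$. Therefore
\[
e_1-e_3z=2W\zeta=2We_2+2W\psi'\delta,
\]
which shows $\Lambda F_T'\eta=(\delta,\zeta)$. In particular, $F_T'\eta=0$ forces $\delta=0$ and $\zeta=0$, and then $E=0$. So $F_T'$ is invertible. Finally,
\begin{gather*}
F_T''(\eta,\eta)=\big(2E\zeta,\ -\psi''(\delta,\delta),\ 0\big),\\
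\Gamma(\eta)F_T'\eta=\Theta'(\eta)(\delta,\zeta)=\big(-E\zeta,\ \tfrac12\psi''(\delta,\delta),\ 0\big).
\end{gather*}
Thus \eqref{eq:G} holds with $\rho=0$, and Lemma \ref{lem:cheb} applies.
\end{proof}

\subsection{A full iteration}
\begin{theorem}\label{thm:full}
Let $m\ge3$. Near every nondegenerate pair $(T_0,x_0)$ there is a full cubic generalized RQI of dimension at most $n^{m-1}$.
\end{theorem}
\begin{proof}
Let $V_-$ be the space of tensors of order $m-1$ of the same kind as $V$. For $a\in\R^n$, put $T[a]=\partial_aT/(m-1)\in V_-$. If $a\ne0$, the map $T\mapsto T[a]$ is onto $V_-$, because directional differentiation of forms is surjective.

The states are the pairs $(\xi,W)\in\R^d\times V_-$ with $f_W(\xi)=0$. For fixed $\xi$, these are $d$ independent linear conditions on $W$. So locally $W=Z(\xi)\kappa$, with $Z(\xi)$ injective and smooth, and $y=(\xi,\kappa)$ are coordinates on a manifold of dimension $\dim V_-\le n^{m-1}$. Set $\pi(y)=\xi$ and
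\[
F_T(y)=Z(\xi)\kappa-T[\hat x]\in V_-.
\]
Since $T[\hat x](\hat x)=T(\hat x)$, the pair $(\xi(T),T[\hat x])$ is a state and a zero of $F_T$.

At this zero, let $\eta=(\delta,\theta)$ and $\hat\delta=(0,\delta)$, and let $E$ be the derivative of $Z(\xi)\kappa$ in direction $\eta$. Then $e:=F_T'\eta=E-T[\hat\delta]$. Differentiating $f_W(\xi)=0$ gives $f_E(\xi)=-f_W'(\xi)\delta$. Also $T[\hat\delta](\hat x)=W'(\hat x)\hat\delta/(m-2)$. Hence
\[
-f_e(\xi)=P'(\delta)W(\hat x)+\frac{m-1}{m-2}\,P(\xi)W'(\hat x)\hat\delta=:\Delta(y)\delta.
\]
The matrix $\Delta(y)$ depends only on the state. At the zero it equals $f_T'(\xi)$, so it is invertible nearby. With $\Lambda_0(y)e=-\Delta(y)^{-1}f_e(\xi)$, we get $\Lambda_0F_T'\eta=\delta$.

If $F_T'\eta=0$, then $\delta=0$ and $Z\theta=0$, so $F_T'$ is invertible. Next, $F_T''(\eta,\eta)=Z''(\delta,\delta)\kappa+2Z'(\delta)\theta$. Thus \eqref{eq:G} holds with $\rho=0$ and
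\[
\Gamma(\eta)e=-\tfrac12Z''(\delta,\Lambda_0e)\kappa-Z'(\Lambda_0e)\theta.
\]
Lemmas \ref{lem:realize} and \ref{lem:cheb} give a cubic generalized RQI. It is full because $v\mapsto\dot F_v=-v[\hat x]$ is onto.
\end{proof}

Theorems \ref{thm:lower}, \ref{thm:two} and \ref{thm:full} together prove Claim \ref{cl:rqi}.

\section{Concluding remarks}
Among one-solve iterations, cubic convergence costs exactly a doubling of the unknowns for general matrices, and a squaring for tensors of order at least three. A cubic generalized RQI for tensors exists, but its dimension grows with the order of the tensor. For fixed $m\ge5$ and large $n$, the smallest one cannot be full.

We have not determined the least dimension of a cubic generalized RQI for even $m\ge4$ without the assumption of fullness. Up to constants, it lies between $n^{m/2}$ and $n^{m/2+1}$.

Our bounds concern the size of the linear system and the Q-order of the whole state. They are not bounds on arithmetic cost, since the systems we construct have a block structure that a solver can exploit. We make no claim that Algorithm \ref{alg:two} is faster in practice than the Rayleigh--Chebyshev iteration.

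\appendix
\section{Deferred proofs}
\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}
Let $\cW\subset\C^{d\times d}$ be the linear span of the matrices $B$ occurring in $\cA$. Let $\cW^\perp\subset\C^d\otimes\C^d$ be its annihilator for the pairing $\langle l\otimes r,B\rangle=l^{\ft}Br$. Then $\dim\cW^\perp\le d-1$.

{\it Case 1: $\dim\cW^\perp\le d-2$, or $\cW^\perp$ contains an element of rank at least two.} Then $d\ge2$, and the rank-one elements form a subset of $\mathbb{P}(\cW^\perp)$ of dimension at most $d-3$. A negative dimension means that the set is empty.

For $r\ne0$, put $j(r)=\dim\{l:l\otimes r\in\cW^\perp\}$. The space $\{B\in\cW:Br=0\}$ has dimension $\dim\cW-d+j(r)$. For $j\ge1$, the set of $[r]\in\mathbb{P}^{d-1}$ with $j(r)=j$ has dimension at most $d-3-(j-1)$.

Consider the incidence variety $\{(B,[r])\in\cW\times\mathbb{P}^{d-1}:Br=0\}$. By these counts, its part with $j(r)\ge1$ has dimension at most $\dim\cW-2$. Its part with $j(r)=0$ is a vector bundle over a dense open subset of $\mathbb{P}^{d-1}$, so it is irreducible of dimension $\dim\cW-1$. The incidence variety maps onto $\{\det B=0\}\subset\cW$, which has pure dimension $\dim\cW-1$. This hypersurface is therefore irreducible, and its general point has a one-dimensional kernel $\C r$ with $j(r)=0$. At such a point, the differential of $\det$ is a nonzero tensor $l\otimes r$, which is not in $\cW^\perp$. So $\det$ is an irreducible form of degree $d$ on $\cW$.

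The matrices occurring in $\cA$ form either $\cW$ or an affine hyperplane of $\cW$ not containing $0$. An irreducible form of degree $d\ge2$ stays irreducible of degree $d$ when dehomogenized. Hence $\det B$ is irreducible of degree $d$ on $\cA$.

It does not divide $\tr\adj B$, which is nonzero of smaller degree. The entries of $c^{\ft}\adj B$ have degree at most $d$. If $\det B$ divided all of them, then $c^{\ft}B^{-1}$ would be a constant row $u^{\ft}$ on $\cA$. So $\cA$ would lie in the subspace $c=B^{\ft}u$ of codimension $d$, which is impossible.

{\it Case 2: $\dim\cW^\perp=d-1$, and all its elements have rank at most one.} By the codimension bound, $\cA=\cW\times\C^d$. Since $c$ is free, the statement about $c^{\ft}\adj B$ follows from the one about $\tr\adj B$.

The elements of a linear space of tensors of rank at most one have a common left factor or a common right factor. Transposition preserves $\det$ and $\tr\adj$. So we may assume
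\[
\cW=\{B:Br\in\C s\}
\]
for fixed nonzero vectors $r,s$. Write $Br=\mu(B)s$, and let $\bar B:\C^d/\C r\to\C^d/\C s$ be the induced map. Up to a nonzero constant, $\det B=\mu\det\bar B$. The function $\mu$ and the entries of $\bar B$ are independent linear coordinates. So these are distinct irreducible factors, of total degree $d$, the second being absent if $d=1$.

It remains to find, on the zero set of each factor, a matrix with $0$ as a simple eigenvalue, since $\tr\adj B\ne0$ for such a matrix. On $\mu=0$, take a projection with kernel $\C r$. For the second factor, choose a hyperplane containing $s$, and a vector $r'$ outside it and not parallel to $r$. Take $B$ with kernel $\C r'$, with this hyperplane as its range, and with $Br=s$. Then $0$ is a simple eigenvalue and $\mu(B)=1$, so $\det\bar B=0$.\qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}
The transpose of a chain is a chain of the same width. Tensoring a chain with the identity on $i$ factors raises its width by $i$. A leaf is computed by $f_0:\R\to\R^d$ followed by $(-f_1)^{-1}$, with width $1$.

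We argue by induction. Since $f_k$ is symmetric, we may order the subtrees $t_1,\dots,t_k$ so that their numbers of leaves satisfy $\ell_1\ge\dots\ge\ell_k$. The chain for $t$ has four stages.

1. Form $\val t_1\otimes\val t_3\otimes\cdots$. For odd $j$ in increasing order, this uses the chain of $t_j$ tensored with the identity on $(j-1)/2$ factors.

2. Apply $f_k$, regarded as a map from its $\lceil k/2\rceil$ odd slots to the $\lfloor k/2\rfloor+1$ factors formed by its output and its even slots.

3. Contract the even slots with the vectors $\val t_j$. For even $j$ in decreasing order, this uses the transposed chain of $t_j$ tensored with the identity on $j/2$ factors.

4. Apply $(-f_1)^{-1}$.

Stage 2 has width at most $\lfloor\ell/2\rfloor+1$, because $k\le\ell$. The width used for $t_j$ is $\lfloor\ell_j/2\rfloor+1+\lfloor j/2\rfloor$. We have $\ell\ge j\ell_j$, and
\[
\lfloor\ell_j/2\rfloor+\lfloor j/2\rfloor\le\lfloor j\ell_j/2\rfloor.
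\]
This is an equality if $j=1$ or $\ell_j=1$, and otherwise it follows from $j+\ell_j\le j\ell_j$. So the width is at most $\lfloor\ell/2\rfloor+1$. The length is twice the number of vertices of $t$.\qed

\end{document}
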